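# Generating all MK-TP2 copulas from one Marshall–Olkin copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total positivity of order 2 of the Markov kernel (MK-TP2) is a positive dependence property that some copulas with a singular component possess. Fuchs and Tschimpke suggested that it is the strongest dependence property available for arbitrary copulas. We prove a precise version of this suggestion and show where it ends. Consider classes of bivariate copulas that are closed under pointwise limits, Markov products, ordinal sums and conditioning of the first coordinate on an interval. If such a class contains one Marshall–Olkin copula $\min\{v,uv^{1-\alpha}\}$ with $0<\alpha<1$, it contains every MK-TP2 copula. If such a class consists of positively quadrant dependent copulas and is also closed under truncation of the second coordinate from above, then it is either exactly the MK-TP2 class or a subclass containing only ordinal sums of absolutely continuous copulas. This dichotomy fails if any one of the five closure conditions is omitted. Its second alternative occurs for a continuum of classes, each containing all copulas with a TP2 density.

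## 1 Introduction

Positive dependence between two continuous random variables is commonly expressed by inequalities for their copula. Standard examples are positive quadrant dependence (PQD), stochastic increasingness (SI), and total positivity of order 2 of the copula (TP2) or of its density (d-TP2); see [12]. Total positivity of the conditional distribution functions was considered by Capéraà and Genest [3]. Fuchs and Tschimpke [7] named it MK-TP2 and studied it for Archimedean and extreme value copulas. These notions are related by
$$\text{d-TP2}\ \Longrightarrow\ \text{MK-TP2}\ \Longrightarrow\ \text{SI and TP2}\ \Longrightarrow\ \text{PQD}.$$
Fuchs and Wang [8] and Pramanik [13] have recently extended MK-TP2 to higher dimensions, and they obtain stability results for Markov products and, in [13], weak limits.

The appeal of MK-TP2 is that it allows singular components. For instance, it holds for the Marshall–Olkin copulas
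$$N_\alpha(u,v):=\min\{v,\,uv^{1-\alpha}\},\qquad 0<\alpha<1 .$$
For this reason it is described in [7] as "presumably the strongest dependence property defined for any copula". Some qualification is needed, because total positivity can also be defined for measures [4, 6]. However, a theorem of Dümbgen and Mösching [6, Theorem 18] implies that a copula with a totally positive measure is an ordinal sum of absolutely continuous copulas. We call the singular component of such an ordinal sum *trivial*. The substantial question is whether MK-TP2 can be strengthened without losing the non-trivial singular components.

To answer it one must say which classes of copulas count as dependence properties. Following the general idea of Kimeldorf and Sampson [10], but with a different list, we impose closure conditions. They concern (A1) pointwise limits, (A2) Markov products, (A3) ordinal sums, (A4) conditioning on $a\le U\le b$, and (A5) conditioning on $V\le t$. The MK-TP2 copulas satisfy all five. Our results are as follows.

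* **A lower bound.** Every class that satisfies (A1)–(A4) and contains a single $N_\alpha$ contains all MK-TP2 copulas (Theorem 5.3).
* **Uniqueness.** The MK-TP2 class is the only class of PQD copulas that satisfies (A1)–(A5) and has a member with a non-trivial singular component (Theorem 5.3).
* **Sharpness.** Uniqueness fails if any one of (A1)–(A5) is dropped (Theorem 6.3). Between d-TP2 and MK-TP2 there is a continuum of properties satisfying (A1)–(A5). There is also a continuum satisfying (A1)–(A4) and admitting non-trivial singular components (Theorem 6.2).

The proofs rest on two structural results. First, the singular component of an MK-TP2 copula lies on one non-decreasing curve, the lower boundary of its support (Theorem 4.1). Second, on any uniform grid an MK-TP2 copula agrees with a finite Markov product of explicit elementary copulas (Theorem 5.1). The latter is in the spirit of the factorization of totally nonnegative matrices by Whitney [16] and Loewner [11]. A related result for discrete state spaces is Kijima's description [9] of the generators of reversed hazard rate monotone Markov chains. To our knowledge, neither a generation theorem nor a uniqueness theorem for the MK-TP2 class has appeared before.

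Sections 2 and 3 fix notation and introduce the closure conditions. Section 4 treats singular components, Section 5 contains the main result, and Section 6 constructs the stronger properties. Two technical proofs are collected in Section 7.

## 2 Notation and preliminaries

Put $\mathbb I:=[0,1]$, and let $\lambda$ be Lebesgue measure. All copulas are bivariate. We write $M$ and $\Pi$ for the comonotonicity and independence copulas, $\mu_C$ for the measure of a copula $C$, and $C^\top(u,v):=C(v,u)$. The pair $(U,V)$ has distribution function $C$. For a Markov kernel of $C$ we abbreviate
$$K_C(u,v):=K_C(u,[0,v])=\mathbb P(V\le v\mid U=u),$$
and we drop the index when $C$ is clear.

Three constructions will be used.

The *Markov product* $C*D$ is the copula of $(U,W)$, where $(U,V,W)$ is a Markov chain with $(U,V)\sim C$ and $(V,W)\sim D$; see [5]. Thus $K_{C*D}(u,v)=\int K_D(s,v)\,K_C(u,\mathrm ds)$.

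For $0\le a<b\le1$, the *ordinal sum* $\langle a,b,C\rangle$ equals
$$a+(b-a)\,C\Big(\frac{u-a}{b-a},\frac{v-a}{b-a}\Big)$$
on $[a,b]^2$ and equals $M$ elsewhere. General ordinal sums use at most countably many non-overlapping squares, and $M$ is the empty ordinal sum.

Let $Q=[a,b]\times[0,t]$ with $\mu_C(Q)>0$. Given $(U,V)\in Q$, the variables $U$ and $V$ have continuous distribution functions $F_1$ and $F_2$. The *conditional copula* $C_Q$ is the conditional distribution function of $(F_1(U),F_2(V))$. Only rectangles of this form are considered. Since $F_1$ and $F_2$ are continuous and non-decreasing, a conditional copula of $C_Q$ is again a conditional copula of $C$. Moreover, $C_Q$ can be obtained by conditioning first on $[a,b]\times\mathbb I$ and then on a rectangle $\mathbb I\times[0,t']$.

The singular component of $\mu_C$ is called *trivial* if it is concentrated on $\{(u,u):C(u,u)=u\}$. This includes the case where it vanishes. Every copula is an ordinal sum over the components of the open set $\{u:C(u,u)<u\}$; see [12, Section 3.2.2]. Hence the singular component is trivial exactly when $C$ is an ordinal sum of absolutely continuous copulas.

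## 3 Dependence properties

A function $f\ge0$ is *TP2* if $f(u_1,v_1)f(u_2,v_2)\ge f(u_1,v_2)f(u_2,v_1)$ whenever $u_1\le u_2$ and $v_1\le v_2$. A copula $C$ is

* *PQD* if $C\ge\Pi$;
* *SI* if $C(\cdot,v)$ is concave for every $v$;
* *TP2*, *MK-TP2* or *d-TP2* if, respectively, $C$, a version of $K_C$, or a density of $C$ is TP2 on $(0,1)^2$.

The class of MK-TP2 copulas is denoted by $\mathcal K$. For a class $\mathcal P$ of copulas we consider the following conditions.

* **(A1)** $\mathcal P$ is closed under pointwise convergence.
* **(A2)** If $C,D\in\mathcal P$, then $C*D\in\mathcal P$.
* **(A3)** If $C\in\mathcal P$ and $0\le a<b\le1$, then $\langle a,b,C\rangle\in\mathcal P$.
* **(A4)** If $C\in\mathcal P$ and $0\le a<b\le1$, then $C_{[a,b]\times\mathbb I}\in\mathcal P$.
* **(A5)** If $C\in\mathcal P$ and $0<t\le1$, then $C_{\mathbb I\times[0,t]}\in\mathcal P$.

For example, the SI copulas satisfy (A1)–(A4); see [15] for (A2).

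MK-TP2 says that $K_C(u,\cdot)$ increases with $u$ in the reversed hazard rate order. The next two statements are therefore close to known facts about that order [14, Section 1.B], and they overlap with [8, 13]. We include proofs because we need a specific version of the kernel.

**Lemma 3.1.** *For a copula $C$ the following statements are equivalent:*

(a) *$C$ is MK-TP2.*

(b) *For all $0\le a<s<b\le1$ and $0\le v\le t\le1$,*
$$\mu_C([a,s]\times[0,v])\,\mu_C([s,b]\times[0,t])\ \ge\ \mu_C([a,s]\times[0,t])\,\mu_C([s,b]\times[0,v]).\tag{3.1}$$

(c) *Every conditional copula $C_Q$ is PQD.*

*In this case the left derivative $K(u,v)$ of $C(\cdot,v)$ at $u\in(0,1]$ is a version of the Markov kernel. It is TP2 on $(0,1]\times\mathbb I$, and it is non-increasing and left-continuous in $u$.*

**Proof.** Integrating the inequality in (a) gives (3.1) for $0<v\le t<1$, and continuity gives the remaining cases. Adding $\mu_C([a,s]\times[0,v])\,\mu_C([a,s]\times[0,t])$ to both sides of (3.1) shows that (b) and (c) are equivalent.

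Assume (b). Taking $t=1$ shows that $C(\cdot,v)$ is concave. Hence $K(\cdot,v)$ is non-increasing and left-continuous, and
$$K(u,v)=\inf_{0<h\le u}\frac{C(u,v)-C(u-h,v)}h .$$
As an infimum of continuous distribution functions on $\mathbb I$, the function $K(u,\cdot)$ is non-decreasing and right-continuous, with $K(u,1)=1$. So $K$ is a Markov kernel of $C$.

Let $u_1<u_2$ and $v\le t$. The TP2 inequality is trivial if $K(u_2,t)=0$. Otherwise the ratio $\mu_C(J\times[0,v])/\mu_C(J\times[0,t])$ is defined for all non-degenerate intervals $J\subseteq[0,u_2]$. By (3.1) it does not increase from an interval to its right neighbour. Apply this to $[u_1-h,u_1]$, $[u_1,u_2-h]$ and $[u_2-h,u_2]$, and let $h\downarrow0$. ∎

For $C\in\mathcal K$ we always use this version of the kernel.

**Proposition 3.2.** *The class $\mathcal K$ satisfies (A1)–(A5).*

**Proof.** Lemma 3.1(b) gives (A1), and Lemma 3.1(c) gives (A4) and (A5).

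For (A2), let $u_1\le u_2$ and $v\le t$. The functions $\beta:=K_D(\cdot,t)$ and $r:=K_D(\cdot,v)/K_D(\cdot,t)$, with $0/0:=0$ and value $1$ at $0$, are non-increasing. Lemma 7.1, applied to the measures $K_C(u_1,\cdot)$ and $K_C(u_2,\cdot)$, gives the TP2 inequality for $K_{C*D}$.

For (A3), let $K$ be the kernel of $\langle a,b,C\rangle$, and let $u_1\le u_2$ and $v\le t$ with $K(u_2,v)>0$. If $u_1,u_2\in(a,b]$, the inequality is inherited from $C$. Otherwise $K(u_1,v)=K(u_1,t)=1$, and it reduces to $K(u_2,t)\ge K(u_2,v)$. ∎

**Example 3.3** (Marshall–Olkin copula). The copula $N_\alpha$ has the Pickands function of [7, Example 5.13] with $\beta=1$. (The closed formula in [7, Example 3.6] describes its transpose.) Its kernel is $v^{1-\alpha}\mathbf 1\{u\le v^\alpha\}$, which is TP2.

**Example 3.4** (Elementary copulas). For $\theta\in\mathbb I$, put $V=\theta U$ with probability $\theta$, and otherwise draw $V$ uniformly from $[\theta,1]$. The choice and the draw are independent of $U$. The copula and its kernel are
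$$G_\theta(u,v)=\min\{v,\,u\max\{\theta,v\}\},\qquad K(u,v)=\max\{\theta,v\}\,\mathbf 1\{v\ge\theta u\}.$$
Thus $G_\theta\in\mathcal K$, $G_0=\Pi$ and $G_1=M$. The stochastic description gives
$$G_\theta*G_\eta=G_{\theta\eta},\qquad (G_\theta)_{[a,b]\times\mathbb I}=G_\theta,\qquad (G_\theta)_{\mathbb I\times[0,t]}=G_{\min\{\theta/t,\,1\}}.\tag{3.2}$$
We call the ordinal sums $\langle a,b,G_\theta\rangle$ *elementary copulas*.

## 4 Singular components

For $C\in\mathcal K$ and $u\in(0,1]$ define
$$g_C(u):=\inf\{v:K_C(u,v)>0\},\qquad m_C(u):=K_C(u,g_C(u)).$$
So $g=g_C$ is the lower endpoint of the conditional distribution, and $m=m_C$ is the mass at that endpoint. The function $g$ is non-decreasing, and $V\ge g(U)$ almost surely. In particular $V\ge g(u)$ almost surely on $\{U>u\}$. Since $V$ has no atoms,
$$C(u,g(u))=g(u)\qquad\text{for all }u\in(0,1].\tag{4.1}$$

**Theorem 4.1.** *Let $C$ be MK-TP2.*

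1. *For all but countably many $u$, the function $K(u,\cdot)$ is Lipschitz on $[v_0,1]$ for every $v_0>g(u)$.*
2. *The singular component of $\mu_C$ is its restriction to the graph of $g$. Its mass is $\sigma(C):=\int m\,\mathrm d\lambda$.*
3. *The singular component is trivial if and only if $m\in\{0,1\}$ almost everywhere.*

**Proof.** Let $u\in(0,1)$ be a continuity point of $g$, and let $v_0\in(g(u),1]$. Choose $h>0$ with $g(u+h)<v_0$, so that $c:=K(u+h,v_0)>0$. For $x\in[u,u+h]$ and $v_0\le v\le t$, monotonicity and the TP2 inequality give
$$c\,\big(K(u,t)-K(u,v)\big)\le K(x,v)\big(K(u,t)-K(u,v)\big)\le K(u,v)\big(K(x,t)-K(x,v)\big).$$
Bound $K(u,v)$ by $1$ and integrate over $x$. Since $V$ is uniform, we obtain
$$ch\,\big(K(u,t)-K(u,v)\big)\le t-v .$$
This proves part 1.

By part 1 and Fubini's theorem, $\mu_C$ is absolutely continuous on $\{v>g(u)\}$. It vanishes on $\{v<g(u)\}$, and the graph of $g$ is a Lebesgue null set. This proves part 2.

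If $m(u)=1$, then $K(x,g(u))=1$ for all $x\le u$, so $C(u,g(u))=u$. By (4.1), $g(u)=u$ and $C(u,u)=u$. Conversely, if $g(u)=u$ and $C(u,u)=u$, then $C(x,u)=x$ for $x\le u$, so $m(u)=K(u,u)=1$. Together with part 2 this proves part 3. ∎

A jump of the derivative of a Pickands function produces a curve carrying mass. Theorem 4.1 is thus the general reason for the restriction to one such jump found in [7, Lemma 5.4]. It has two further consequences.

**Corollary 4.2.** *Let $C$ be MK-TP2.*

1. *If $C^\top$ is also MK-TP2, in particular if $C$ is symmetric, then the singular component of $C$ is trivial.*
2. *Kendall's tau satisfies $\tau(C)\ge\sigma(C)^2$, with equality for every $G_\theta$.*

**Proof.** In part 1, the singular component is concentrated on points $(u,v)$ with $v=g_C(u)$ and $u=g_{C^\top}(v)$. At such points (4.1) gives $v=C(u,v)=u$.

For part 2, let $(U',V')$ be an independent copy of $(U,V)$. Then $\tau(C)=2\,\mathbb E[\operatorname{sgn}(U-U');\,V'<V]$. If $V'<V=g(U)$, then $g(U')<g(U)$ and so $U'<U$. The event $\{V=g(U)\}$ therefore contributes
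$$2\,\mathbb P\big(V'<V=g(U)\big)\ \ge\ 2\,\mathbb P\big(g(U')=V'<V=g(U)\big)=\sigma(C)^2 .$$
By Theorem 4.1, the event $\{V>g(U)\}$ contributes
$$2\iint_{u_1<u_2}\int_{g(u_2)}^1\big(K(u_1,v)\,\partial_vK(u_2,v)-K(u_2,v)\,\partial_vK(u_1,v)\big)\,\mathrm dv\,\mathrm du_1\mathrm du_2 .$$
This is nonnegative because $K(u_2,\cdot)/K(u_1,\cdot)$ is non-decreasing. For $G_\theta$ both estimates are equalities. ∎

No such bound holds for SI copulas. If $J$ is uniform on $\{0,\dots,n-1\}$ and independent of $U$, the copula of $(U,(J+U)/n)$ is SI and singular, but has $\tau=1/n$.

The next lemma shows that almost every thin vertical strip of an MK-TP2 copula looks like some $G_\theta$.

**Lemma 4.3.** *Let $C$ be MK-TP2. For almost every $u$, the copulas $C_\varepsilon:=C_{[u-\varepsilon,u]\times\mathbb I}$ converge pointwise to $G_{m(u)}$ as $\varepsilon\downarrow0$.*

**Proof.** Let $u$ be a Lebesgue point of $m$ at which Theorem 4.1(1) holds, and put $\theta:=m(u)$. Fix $s\in(0,1]$ and set $x_\varepsilon:=u-(1-s)\varepsilon$. If $F_\varepsilon$ is the distribution function of $V$ given $U\in[u-\varepsilon,u]$, then
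$$F_\varepsilon(v)=\frac1\varepsilon\int_{u-\varepsilon}^{u}K(x,v)\,\mathrm dx,\qquad C_\varepsilon(s,F_\varepsilon(v))=\frac1\varepsilon\int_{u-\varepsilon}^{x_\varepsilon}K(x,v)\,\mathrm dx .$$
By left-continuity these quantities tend to $K(u,v)$ and $sK(u,v)$. The function $K(u,\cdot)$ maps $[g(u),1]$ continuously onto $[\theta,1]$, and copulas are 1-Lipschitz in each argument. Hence
$$C_\varepsilon(s,t)\to st\qquad\text{for }t\in[\theta,1].\tag{4.2}$$
This settles the case $\theta=0$, so assume $\theta>0$.

Put $v_\varepsilon:=g(x_\varepsilon)$. By (4.1), the set $(x_\varepsilon,1]\times[0,v_\varepsilon]$ has no mass. Therefore
$$C_\varepsilon(s,F_\varepsilon(v_\varepsilon))=F_\varepsilon(v_\varepsilon)=\frac1\varepsilon\int_{u-\varepsilon}^{x_\varepsilon}K(x,v_\varepsilon)\,\mathrm dx .$$
The integrand lies between $m(x)$ and $K(x,g(u))$, so the right-hand side tends to $\theta s$. Thus $C_\varepsilon(s,\theta s)\to\theta s$ for every $s$.

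Finally, let $t\le\theta$ and $s':=\min\{s,t/\theta\}$. Then
$$C_\varepsilon(s',\theta s')\le C_\varepsilon(s,t)\le\min\{t,C_\varepsilon(s,\theta)\},$$
and both bounds tend to $\min\{t,\theta s\}$. Together with (4.2) this is the assertion. ∎

## 5 Generating the MK-TP2 copulas

Lemma 4.3 extracts the copulas $G_\theta$ from a given MK-TP2 copula. We now rebuild an arbitrary MK-TP2 copula from them.

**Theorem 5.1.** *Let $C$ be MK-TP2 and $n\ge2$. There is a Markov product $D$ of $n(n-1)$ elementary copulas such that*
$$D(i/n,j/n)=C(i/n,j/n)\qquad\text{for all }0\le i,j\le n .$$
*Consequently, $\mathcal K$ is the closure of the set of finite Markov products of elementary copulas.*

**Proof.** Put $I_i:=((i-1)/n,i/n]$ and $p_{ij}:=n\,\mu_C(I_i\times[0,j/n])$. Then $p_{in}=1$ and $\sum_ip_{ij}=j$, and $p_{ij}$ is non-increasing in $i$. For $2\le j\le n$ set $s_{0j}:=1$ and $s_{ij}:=p_{i,j-1}/p_{ij}$, with $0/0:=0$. By (3.1), $s_{ij}$ is non-increasing in $i$. The numbers $\theta_{ij}:=s_{ij}/s_{i-1,j}$ therefore lie in $\mathbb I$, and
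$$p_{i,j-1}=\theta_{1j}\theta_{2j}\cdots\theta_{ij}\;p_{ij}.\tag{5.1}$$

We construct a Markov chain of uniform random variables that starts at $U$. Given $w\in\mathbb I^n$, let $A_1,\dots,A_n$ be consecutive half-open intervals of lengths $w_1/n,\dots,w_n/n$, starting at $0$. Say that a uniform variable $X$ has *profile* $w$ if, almost surely and for each $i$, $X\in A_i$ implies $U\in I_i$. With $b:=\sum_iw_i/n$ we then have
$$\mathbb P(U\in I_i,\,X\le b)=\mathbb P(X\in A_i)=w_i/n .\tag{5.2}$$
The variable $U$ itself has profile $(1,\dots,1)$.

Suppose that the current state $X$ has profile $w$. A *step* $(k,\theta)$ draws the next state $X'$ from the kernel of $\langle a,b,G_\theta\rangle$, where $(a,b]=A_k\cup\dots\cup A_n$. If this set is empty, we use $M$. Outside $(a,b]$ nothing moves. A point $X\in(a,b]$ moves either to $a+\theta(X-a)$ or into $(a+\theta(b-a),b]$. Hence:

* $X'$ has profile $(w_1,\dots,w_{k-1},\theta w_k,\dots,\theta w_n)$;
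* $\{X'\le y\}=\{X\le y\}$ almost surely for every $y\ge b$.

Let round $j$ consist of the steps $(1,\theta_{1j}),\dots,(n,\theta_{nj})$, and perform the rounds in the order $j=n,n-1,\dots,2$. By (5.1) and induction, the state after round $j$ has profile $(p_{1,j-1},\dots,p_{n,j-1})$, for which $b=(j-1)/n$. By (5.2), this state satisfies
$$\mathbb P\big(U\in I_i,\ X\le(j-1)/n\big)=\mu_C\big(I_i\times[0,(j-1)/n]\big).$$
Since $b$ never increases, later steps do not change the event $\{X\le(j-1)/n\}$. The copula $D$ of $U$ and the final state therefore agrees with $C$ on the grid.

Lipschitz continuity gives $\sup|C-D|\le2/n$. Conversely, products of elementary copulas and their limits belong to $\mathcal K$ by Proposition 3.2. ∎

**Remark 5.2.** The order $n^2$ is optimal: some d-TP2 copulas need at least $(n-1)^2/3$ factors. Indeed, the product $\langle a,b,G_\theta\rangle*D$ equals $D(u,v)$ for $u\notin[a,b]$, and for $u\in[a,b]$ it equals
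$$D(a+\theta(u-a),v)+\frac{u-a}{b-a}\big(D(b,v)-D(a+\theta(b-a),v)\big).$$
By induction, the interior grid values of a product of $N$ elementary copulas are a semi-algebraic function of $3N$ parameters. They thus form a subset of $\mathbb R^{(n-1)^2}$ of dimension at most $3N$ [1, Section 2.8]. On the other hand, the cell masses $n^{-2}(1+x_ix_j)$ with $x_i=1-(2i-1)/n$ are positive, and so are all their $2\times2$ minors. All nearby matrices with the same margins define d-TP2 checkerboard copulas, whose grid values fill an open set.

For $\mathcal P\subseteq\mathcal K$ define
$$m^*(\mathcal P):=\sup_{C\in\mathcal P}\ \operatorname*{ess\,sup}_u\ m_C(u)\,\mathbf 1\{m_C(u)<1\},$$
with $\sup\emptyset:=0$. By Theorem 4.1, $m^*(\mathcal P)>0$ exactly when some member of $\mathcal P$ has a non-trivial singular component. We can now state the main result.

**Theorem 5.3.** *Let $\mathcal P$ be a class of copulas satisfying (A1)–(A4).*

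1. *If $N_\alpha\in\mathcal P$ for some $\alpha\in(0,1)$, then $\mathcal P\supseteq\mathcal K$.*
2. *If every member of $\mathcal P$ is TP2, then $\mathcal P\subseteq\mathcal K$. Equality holds if and only if $m^*(\mathcal P)=1$.*
3. *If every member of $\mathcal P$ is PQD and $\mathcal P$ satisfies (A5), then $\mathcal P\subseteq\mathcal K$. Equality holds if and only if some member of $\mathcal P$ has a non-trivial singular component.*

**Proof.** Put $\Theta:=\{\theta\in\mathbb I:G_\theta\in\mathcal P\}$. By (A1), (A2) and (3.2), this set is closed and stable under multiplication. By (A1), (A4) and Lemma 4.3,
$$m_C(u)\in\Theta\quad\text{for every }C\in\mathcal P\cap\mathcal K\text{ and almost every }u .\tag{5.3}$$

Suppose that $\Theta$ contains numbers $\theta<1$ arbitrarily close to $1$. The powers of such a $\theta$ come within $1-\theta$ of every point of $\mathbb I$, so $\Theta=\mathbb I$. Then $\mathcal P$ contains all elementary copulas by (A3). Theorem 5.1, (A2) and (A1) now give $\mathcal P\supseteq\mathcal K$. We use this observation in all three parts.

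*Part 1.* By Example 3.3, $m_{N_\alpha}(u)=u^{(1-\alpha)/\alpha}$. Apply (5.3) with $u$ close to $1$.

*Part 2.* Let $C\in\mathcal P$ and $a<b$. Since $C_{[a,b]\times\mathbb I}$ is TP2, so is $(s,v)\mapsto\mu_C([a,s]\times[0,v])$ on $[a,b]\times\mathbb I$. Its TP2 inequality for $s<b$ and $v\le t$ is equivalent to (3.1). Hence $C\in\mathcal K$. If $m^*(\mathcal P)=1$, then (5.3) and the observation give $\mathcal P=\mathcal K$. Conversely, $m^*(\mathcal K)=1$ because $N_\alpha\in\mathcal K$.

*Part 3.* By (A4) and (A5), every conditional copula of a member of $\mathcal P$ is PQD. So $\mathcal P\subseteq\mathcal K$ by Lemma 3.1. If some member has a non-trivial singular component, then Theorem 4.1 and (5.3) provide a $\theta\in\Theta\cap(0,1)$. By (A5) and (3.2), $\theta/t\in\Theta$ for all $t\in[\theta,1]$, and the observation gives $\mathcal P=\mathcal K$. For the converse, note that $N_\alpha$ has a non-trivial singular component. ∎

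By Proposition 3.2 and part 1, for each $\alpha\in(0,1)$ the class $\mathcal K$ is the smallest class that contains $N_\alpha$ and satisfies (A1)–(A4).

**Example 5.4** (Extreme value copulas). An extreme value copula $C\ne M$ satisfies $C(u,u)<u$ on $(0,1)$, so any non-zero singular component is non-trivial. By part 3, every such copula that is MK-TP2 and not absolutely continuous generates all of $\mathcal K$ under (A1)–(A5).

## 6 Stronger dependence properties

We now show that the hypotheses of Theorem 5.3 are needed. The examples consist of copulas that preserve approximate versions of the likelihood ratio order and the hazard rate order.

For $k\in(0,1]$, call a bounded function $R:\mathbb I\to(0,\infty)$ *$k$-increasing* if $R(t)\ge kR(s)$ for all $s\le t$. Equivalently, $kR^*\le R\le R^*$ for some non-decreasing $R^*$; one may take the running supremum of $R$.

Let $\mathcal F$ be the set of measurable functions on $\mathbb I$ with values in a compact subset of $(0,\infty)$, identified if they agree almost everywhere. Let $\mathcal S$ be the set of positive, non-increasing Lipschitz functions on $\mathbb I$. A copula acts on $\mathcal F$ and on $\mathcal S$ by
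$$\Phi_Cf(v):=\mathbb E[f(U)\mid V=v],\qquad \Psi_Cf(v):=f(1)+\mathbb E[-f'(U);\,V>v],$$
respectively.

For $C\in\mathcal K$ both operators take averages. This is clear for $\Phi_C$. For $\Psi_C$, integration by parts gives $\Psi_Cf(v)=\int f\,\mathrm d\nu_v$, where $\nu_v$ is the probability measure on $\mathbb I$ with $\nu_v([0,u])=1-K_C(u+,v)$ for $u<1$. So for $T\in\{\Phi,\Psi\}$,
$$\inf\frac{f_2}{f_1}\ \le\ \frac{T_Cf_2}{T_Cf_1}\ \le\ \sup\frac{f_2}{f_1}.\tag{6.1}$$

For $\kappa\in(0,1)$, let $\mathcal L_\kappa$ be the class of $C\in\mathcal K$ such that, for all $k\in(0,\kappa]$ and $f_1,f_2\in\mathcal F$,
$$f_2/f_1\ \text{is $k$-increasing}\quad\Longrightarrow\quad \Phi_Cf_2/\Phi_Cf_1\ \text{is $k$-increasing}.$$
Define $\mathcal H_\kappa$ in the same way with $\mathcal S$ and $\Psi_C$. Both families of classes shrink as $\kappa$ grows. The following lemma is proved in Section 7.

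**Lemma 6.1.** *The classes $\mathcal L_\kappa$ and $\mathcal H_\kappa$ contain all d-TP2 copulas and satisfy (A1)–(A4). The class $\mathcal L_\kappa$ also satisfies (A5).*

**Theorem 6.2.** *Let $0<\kappa<\kappa'<1$.*

1. *$\mathcal L_{\kappa'}\subsetneq\mathcal L_\kappa\subsetneq\mathcal K$, and every member of $\mathcal L_\kappa$ has a trivial singular component.*
2. *For $\theta\in(0,1)$, we have $G_\theta\in\mathcal H_\kappa$ if and only if $\theta\le1-\kappa$. Consequently $m^*(\mathcal H_\kappa)=1-\kappa$.*

**Proof.** *Part 1.* Choose $L\in(1/\kappa',1/\kappa)$ and a small $\delta>0$. Given $U$, let $Y$ have a density that is constant on each of $(0,1]$, $(1,2]$ and $(2,3]$, with masses
$$\big(\tfrac12-\delta,\ \delta,\ \tfrac12\big)\ \text{ if }U\le\tfrac12,\qquad\big(\tfrac12-L\delta,\ L\delta,\ \tfrac12\big)\ \text{ if }U>\tfrac12 .$$
Let $C$ be the copula of $(U,Y)$. The likelihood ratios on the three cells are
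$$\ell_1=\frac{1-2L\delta}{1-2\delta}<1,\qquad\ell_2=L,\qquad\ell_3=1 .$$
The ratio of the two conditional distribution functions equals $\ell_1$ on the first cell, increases to $1$ on the second, and equals $1$ on the third. Hence $C\in\mathcal K$.

Let $a_i$ and $b_i$ be the means of $f_i\in\mathcal F$ over the left and right halves of $\mathbb I$. On the interval corresponding to the $j$-th cell,
$$\frac{\Phi_Cf_2}{\Phi_Cf_1}=\frac{a_2+b_2\ell_j}{a_1+b_1\ell_j}.$$
Multiplying $\ell_j$ by $c\ge1$ changes this quotient by a factor in $[1/c,c]$. If $\delta$ is so small that $\ell_1/L\ge\kappa$, the quotient is therefore always $\kappa$-increasing. So $C\in\mathcal L_\kappa$.

For $f_1=\mathbf 1_{[0,1/2]}+\varepsilon$ and $f_2=\mathbf 1_{(1/2,1]}+\varepsilon$, the ratio $f_2/f_1$ is non-decreasing, and the quotient tends to $\ell_j$ as $\varepsilon\downarrow0$. Since $\ell_3/\ell_2<\kappa'$, we get $C\notin\mathcal L_{\kappa'}$. The chain is thus strictly decreasing, so each $\mathcal L_\kappa$ is a proper subclass of $\mathcal K$. The statement on singular components follows from Lemma 6.1 and Theorem 5.3(3).

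*Part 2.* Normalize $f_i\in\mathcal S$ by $f_i(0)=1$. Then
$$\Psi_{G_\theta}f_i(v)=\begin{cases}1-\theta+\theta f_i(v/\theta),&v\le\theta,\\ 1-v+vf_i(1),&v\ge\theta.\end{cases}$$
Put $\rho:=\Psi_{G_\theta}f_2/\Psi_{G_\theta}f_1$. Suppose that $k\le\kappa\le1-\theta$ and that $R=f_2/f_1$ is $k$-increasing.

On $[0,\theta]$ the numerator of $\rho$ lies in $[1-\theta,1]$, and the denominator is non-increasing. Hence $\rho(t)\ge(1-\theta)\rho(v)\ge k\rho(v)$ for $v\le t\le\theta$. On $[\theta,1]$, $\rho$ is a quotient of positive affine functions and so is monotone. Moreover, (6.1) gives $\rho(1)=R(1)\ge k\sup R\ge k\sup\rho$. For $v\le t$ with $t>\theta$ it follows that
$$\rho(t)\ge\min\{\rho(\max\{v,\theta\}),\,\rho(1)\}\ge k\rho(v).$$
Thus $G_\theta\in\mathcal H_\kappa$.

Now let $\theta>1-\kappa$. Let $f_1$ and $f_2$ be piecewise linear with values $1,\varepsilon,\varepsilon^2$ and $1,1,\varepsilon$ at the nodes $0,\frac12,1$. Then $f_2/f_1$ is non-decreasing, whereas
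$$\frac{\rho(\theta)}{\rho(\theta/2)}=\frac{(1-\theta+\theta\varepsilon)^2}{1-\theta+\theta\varepsilon^2}\ \longrightarrow\ 1-\theta<\kappa\qquad(\varepsilon\downarrow0).$$
So $G_\theta\notin\mathcal H_\kappa$. The value of $m^*(\mathcal H_\kappa)$ follows from (5.3) and $m_{G_\theta}\equiv\theta$. ∎

Part 2 shows that the value $1$ in Theorem 5.3(2) cannot be replaced by any smaller threshold. It also shows that no copula with a non-trivial singular component lies in all the classes $\mathcal H_\kappa$. Under (A1)–(A4) alone there is therefore no strongest property admitting such copulas.

**Theorem 6.3.** *For each of the conditions (A1)–(A5) there is a proper subclass of $\mathcal K$ that satisfies the other four and has a member with a non-trivial singular component.*

**Proof.** *Without (A5).* Take $\mathcal H_\kappa$.

*Without (A4).* Take the $C\in\mathcal K$ for which $C^\top$ is SI, that is, for which $C(u,\cdot)$ is concave for all $u$. Concavity is preserved by limits and ordinal sums. It is preserved under (A5) because $C_{\mathbb I\times[0,t]}(F_1(u),v)=C(u,tv)/t$. Condition (A2) holds since $(C*D)^\top=D^\top*C^\top$ and products of SI copulas are SI [15]. The class contains $N_\alpha$ but not $G_{1/2}$.

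*Without (A3).* Take $\{G_\theta:\theta\in\mathbb I\}$ and use (3.2).

*Without (A2).* Take the elementary copulas. Condition (A3) is clear. Conditions (A4) and (A5) follow by applying (3.2) inside the square $[a,b]^2$. For (A1), pass to convergent subsequences of the parameters; the limit is $M$ if the square degenerates. The class contains $G_{1/2}$ but not $N_\alpha$.

*Without (A1).* Take the $C\in\mathcal K$ such that, for almost every $v$, the law of $U$ given $V=v$ is either a point mass or absolutely continuous. The class contains $G_{1/2}$. It does not contain $N_\alpha$, for which this law has an atom of mass $\alpha$. Condition (A3) is clear.

For (A2), let $(U,V,W)$ be the Markov chain defining the product. The law of $U$ given $W=w$ is the mixture of the laws of $U$ given $V=v$ with respect to the law of $V$ given $W=w$. If the mixing law is absolutely continuous, so is the mixture, because $U$ is uniform. If it is a point mass, its location avoids the exceptional null set for almost all such $w$, because $V$ is uniform. The mixture is then of one of the two permitted types.

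For (A4) and (A5), condition on $Q=[a,b]\times[0,t]$. The variable $F_2(V)$ then determines $V$ almost surely, and the law of $U$ given $V=v$ is replaced by its normalized restriction to $[a,b]$. For almost every $v\le t$, this restriction is concentrated on the set where the density of $F_1$ is positive. Hence $F_1$ maps it to an absolutely continuous law if it is absolutely continuous, and to a point mass if it is a point mass. ∎

## 7 Supplementary material

The first lemma is the reversed hazard rate form of an inequality of Capéraà [2]; see also [14, Section 1.B].

**Lemma 7.1.** *Let $\nu_1,\nu_2$ be probability measures on $\mathbb I$ with*
$$\nu_1([0,s])\,\nu_2([0,t])\ge\nu_1([0,t])\,\nu_2([0,s])\qquad\text{for }0\le s\le t\le1 .$$
*If $\beta,r:\mathbb I\to[0,\infty)$ are non-increasing, then*
$$\int r\beta\,\mathrm d\nu_1\int\beta\,\mathrm d\nu_2\ \ge\ \int\beta\,\mathrm d\nu_1\int r\beta\,\mathrm d\nu_2 .$$

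**Proof.** By taking limits, the hypothesis extends to all nested pairs of lower intervals, meaning sets $[0,s]$ or $[0,s)$. Since $r$ is a mixture of indicators of lower intervals, we may assume $r=\mathbf 1_L$ for such an interval $L$. The claim becomes
$$\int_L\beta\,\mathrm d\nu_1\int_{L^c}\beta\,\mathrm d\nu_2\ \ge\ \int_L\beta\,\mathrm d\nu_2\int_{L^c}\beta\,\mathrm d\nu_1 .$$
Decompose $\beta\mathbf 1_L$ and $\beta\mathbf 1_{L^c}$ separately into their level sets. It then suffices to prove
$$\nu_1(L_1)\,\nu_2(L_2\setminus L)\ge\nu_2(L_1)\,\nu_1(L_2\setminus L)$$
for lower intervals $L_1\subseteq L\subseteq L_2$. This is trivial if $\nu_2(L_1)=0$. Otherwise $\nu_1(L_1)\ge\nu_2(L_1)>0$, and $q(\cdot):=\nu_2(\cdot)/\nu_1(\cdot)$ satisfies $q(L_1)\le q(L)\le q(L_2)$. Therefore
$$\nu_2(L_2\setminus L)=q(L_2)\nu_1(L_2)-q(L)\nu_1(L)\ge q(L_1)\,\nu_1(L_2\setminus L),$$
as required. ∎

**Proof of Lemma 6.1.** By Proposition 3.2 we only need to check that $k$-increasing ratios are preserved. Let $T\in\{\Phi,\Psi\}$, and let $R=f_2/f_1$ be $k$-increasing, with $kR^*\le R\le R^*$. For $T=\Phi$ we choose representatives for which this holds everywhere.

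*d-TP2 copulas.* The quotient $T_Cf_2(v)/T_Cf_1(v)$ is the mean of $R$ under the averaging measure of $T_C$ at $v$, reweighted by $f_1$. It lies between $k$ times the corresponding mean of $R^*$ and that mean itself. So it suffices to show that the mean of $R^*$ is non-decreasing in $v$.

Let $c$ be a TP2 density of $C$. For $\Phi$, the reweighted densities are proportional to $f_1(u)c(u,v)$. They increase with $v$ in the likelihood ratio order, which gives the claim. For $\Psi$, integration shows that $(u,v)\mapsto\int_v^1c(u,y)\,\mathrm dy$ is TP2, and this function is non-increasing in $v$. Hence for $v<t$ the measures $\nu_v$ and $\nu_t$ satisfy the hypothesis of Lemma 7.1. Apply that lemma with $\beta=f_1$ and $r=R^*(1)-R^*$.

*(A1).* For integrable $f$ and an interval $J$, the number $\mathbb E[f(U);V\in J]$ depends continuously on $C$. This is clear for step functions and follows in general by approximation in $L^1(\lambda)$. It settles the case $T=\Psi$. By Lebesgue's differentiation theorem, $\Phi_Cf_2/\Phi_Cf_1$ is $k$-increasing up to a null set exactly when
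$$\mathbb E[f_1(U);V\in J]\;\mathbb E[f_2(U);V\in J']\ \ge\ k\,\mathbb E[f_1(U);V\in J']\;\mathbb E[f_2(U);V\in J]\tag{7.1}$$
for all intervals $J,J'$ with $J$ to the left of $J'$. These inequalities pass to the limit.

*(A2).* The Markov property gives $\Phi_{C*D}=\Phi_D\Phi_C$. We also have $\Psi_Cf(1)=f(1)$ and $(\Psi_Cf)'(v)=\mathbb E[f'(U)\mid V=v]$ almost everywhere. Hence $\Psi_{C*D}=\Psi_D\Psi_C$.

*(A3).* The operator of $\langle a,b,C\rangle$ leaves $f_i$ unchanged outside $[a,b]$. On $[a,b]$ it acts as $T_C$ on the rescaled restriction of $f_i$. The required inequality is therefore inherited when both points lie inside $[a,b]$ or both lie outside. When exactly one lies inside, it follows from (6.1), applied on $[a,b]$.

*(A4) for $\mathcal H_\kappa$.* For $f\in\mathcal S$ put $\tilde f(u):=f((u-a)/(b-a))$ on $[a,b]$, and extend $\tilde f$ continuously by constants. Then $\tilde f\in\mathcal S$, and $\tilde f_2/\tilde f_1$ is $k$-increasing. For $Q=[a,b]\times\mathbb I$ we have $\Psi_C\tilde f=(\Psi_{C_Q}f)\circ F_2$. Since $F_2$ is non-decreasing and maps $\mathbb I$ onto $\mathbb I$, the property passes from $C$ to $C_Q$.

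*(A4) and (A5) for $\mathcal L_\kappa$.* For $Q=[a,b]\times[0,t]$ put $\tilde f_i:=(\mathbf 1_{[a,b]}+\varepsilon)\,(f_i\circ F_1)\in\mathcal F$. The ratio $\tilde f_2/\tilde f_1=R\circ F_1$ is $k$-increasing. Apply (7.1) for $C$ to these functions and to the intervals $F_2^{-1}(J)\cap[0,t]$ and $F_2^{-1}(J')\cap[0,t]$. Letting $\varepsilon\downarrow0$ and dividing by $\mu_C(Q)^2$ gives (7.1) for $C_Q$. ∎
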